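# The golden-ratio step-size threshold of the loopless variance-reduced proximal point algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced stochastic proximal point algorithms are often expected to tolerate larger step sizes than their gradient counterparts. For averages of convex $L$-smooth functions having a minimizer, Traoré, Apidopoulos, Salzo and Villa proved that the loopless method L-SVRP converges when $\alpha L<1/4$. We determine how far this condition can be relaxed. L-SVRP converges on all such problems, for all refresh probabilities $p$, if and only if $\alpha L\le\gamma:=(\sqrt5-1)/2$. For a given small $p$, including $p=1/n$, the threshold for convergence in expectation is $\gamma+\Theta(\sqrt p)$. For every $\alpha L>\gamma$ and every sufficiently small $p$, we construct a least-squares problem on which L-SVRP diverges almost surely, while L-SVRG with the same parameters converges linearly. Thus the proximal step can destabilize a variance-reduced method. The constant $\gamma$ is also the threshold, uniformly over loop lengths, of the double-loop method SVRP with a randomly chosen snapshot.

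## 1 Introduction

We ask which constant step sizes $\alpha$ can be used when the problem

$$\underset{x\in\mathsf H}{\text{minimize}}\ \ F(x)=\frac1n\sum_{i=1}^n f_i(x)\tag{1.1}$$

is solved by a variance-reduced stochastic proximal point algorithm. Here $\mathsf H$ is a real Hilbert space, each $f_i$ is convex and $L$-smooth, and $F$ has a minimizer. A proximal step usually costs more than a gradient step. The usual reason for paying this cost is that the step size becomes less critical.

**Stochastic proximal point algorithm.** Without variance reduction, this expectation is well supported [2, 17]. Recently, Schaipp, Gower and Taylor [19] introduced an index of step-size sensitivity. They showed that on convex problems it is never larger for the stochastic proximal point algorithm than for SGD.

**Variance reduction methods.** SVRG [10], SAGA [6] and L-SVRG [9, 13] converge with constant step sizes of order $1/L$. For L-SVRG and $\mu$-strongly convex $F$, Morin and Giselsson [15] allow $\alpha<2/(4L-3\mu)$. Sebbouh et al. [20] modify SVRG so that the length of its inner loop is unrestricted.

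**Variance-reduced stochastic proximal point algorithms.** Point-SAGA [5] converges for every step size when the summands are smooth and strongly convex [4]. Traoré, Apidopoulos, Salzo and Villa [21] studied SVRP, L-SVRP and SAPA, the proximal analogues of SVRG, L-SVRG and SAGA. They require $\alpha L<1/4$ for L-SVRP and SAPA. For SVRP they require the Polyak–Łojasiewicz (PL) condition, $\alpha<1/(4L-2\mu)$, and a loop length larger than $1/(\alpha\mu)$. In their experiments the proximal methods are usually the more stable ones, although on one problem SVRG has a slight advantage over SVRP [21, Section 5.3].

The Bregman extension [22] recovers the results of [21] in the Euclidean case. Related methods are analyzed in [14] and, under similarity assumptions, in [8, 12, 18]. The similarity-based step sizes can be large when the $f_i$ are alike, but on the class (1.1) they are not of order $1/L$ uniformly in $p$ and $\mu$. To our knowledge, the largest admissible step size was not known for any of the three algorithms of [21].

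**Contributions.** Let $\gamma=(\sqrt5-1)/2\approx0.618$.

- L-SVRP with refresh probability $p$ converges whenever $\alpha L\le\gamma+\sqrt p/100$. The ergodic rate is $O(1/k)$, and the rate is linear under the PL condition.
- If $p\le1/250$, $n\ge p^{-1/2}$ and $\alpha L\ge\gamma+6\sqrt p$, it diverges in mean square on a one-dimensional quadratic problem.
- For every $\alpha L>\gamma$ and all sufficiently small $p$, it diverges almost surely on a least-squares problem on which L-SVRG converges. For isotropic least squares in dimension $d\to\infty$, we also show that the ranking of the two methods by mean-square stability changes at $pd=2-\sqrt2$.
- For $\alpha L<\gamma$, SVRP converges for every loop length $m\ge2$. This includes the merely convex case, which [21] leaves untreated. With a randomly chosen snapshot, $\gamma$ cannot be increased. For the averaged snapshot and for SAPA we obtain only the upper limits $1$ and $0.802$.

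The convergence proofs compare the new iterate with the snapshot, as well as with a minimizer. This idea is used for explicit methods in Katyusha [1]. The distance to the snapshot also appears in the Lyapunov function of [8], and the shifted value $F-\|\nabla F\|^2/(2L)$ is familiar from performance estimation [7].

**Organization.** Section 2 gives the algorithms and assumptions. Section 3 determines the threshold of L-SVRP. Section 4 treats SVRP and SAPA, and Section 5 compares L-SVRP with L-SVRG. Auxiliary results are proved in Appendix A.

## 2 Algorithms and assumptions

### 2.1 Notation

We write $F_*=\min F$ and $\Delta(x)=F(x)-F_*$. The distance from $x$ to $\operatorname{argmin}F$ is $\operatorname{dist}(x)$. The proximity operator is $\operatorname{prox}_f(x)=\operatorname{argmin}_y\{f(y)+\frac12\|y-x\|^2\}$. The indices $i_k$ are independent and uniform on $\{1,\dots,n\}$, and initial points are deterministic.

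### 2.2 Algorithms

Given a point $x$, a snapshot $u$ and an index $i$, the basic step is

$$x^+=\operatorname{prox}_{\alpha f_i}\big(x+\alpha\nabla f_i(u)-\alpha\nabla F(u)\big).\tag{2.1}$$

The following algorithms are those of [21].

**Algorithm 2.1 (L-SVRP).** Let $p\in(0,1]$ and $u^0=x^0$. Let $(\varepsilon_k)$ be independent Bernoulli variables of mean $p$, independent of $(i_k)$. Obtain $x^{k+1}$ from $(x^k,u^k,i_k)$ by (2.1), and set $u^{k+1}=(1-\varepsilon_k)u^k+\varepsilon_kx^k$.

**Algorithm 2.2 (SVRP).** At stage $s$, set $x^0=u=\tilde x^s$ and perform $m$ steps (2.1) with fresh indices. The next snapshot $\tilde x^{s+1}$ is either one of $x^0,\dots,x^{m-1}$, chosen uniformly and independently (*random rule*), or their average (*averaging rule*).

**Algorithm 2.3 (SAPA).** Let $\phi_i^0=x^0$ for all $i$, and set

$$x^{k+1}=\operatorname{prox}_{\alpha f_{i_k}}\Big(x^k+\alpha\nabla f_{i_k}(\phi^k_{i_k})-\frac\alpha n\sum_i\nabla f_i(\phi_i^k)\Big).$$

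Then set $\phi^{k+1}_{i_k}=x^k$ and leave the other $\phi_i$ unchanged.

L-SVRG is Algorithm 2.1 with (2.1) replaced by $x^+=x-\alpha(\nabla f_i(x)-\nabla f_i(u)+\nabla F(u))$.

### 2.3 Assumptions

- **(A.i)** $\operatorname{argmin}F\ne\varnothing$.
- **(A.ii)** Each $f_i$ is convex and has an $L$-Lipschitz gradient.
- **(A.iii)** For some $\mu>0$, $\|\nabla F(x)\|^2\ge2\mu\Delta(x)$ for all $x$.

Assumptions (A.i) and (A.ii) are always in force. We use (A.iii), the PL condition, only where stated. It implies $\Delta(x)\ge\frac\mu2\operatorname{dist}(x)^2$ [11].

For every $\ell\ge L$ and all $x,y$, we have [16, Theorem 2.1.5]

$$f_i(y)\ge f_i(x)+\langle\nabla f_i(x),y-x\rangle+\frac1{2\ell}\|\nabla f_i(y)-\nabla f_i(x)\|^2.\tag{2.2}$$

Given $\ell\ge L$, we put

$$\hat u=u-\frac1\ell\nabla F(u),\qquad \hat\Delta(u)=\Delta(u)-\frac1{2\ell}\|\nabla F(u)\|^2.$$

The descent lemma gives $0\le\hat\Delta\le\Delta$.

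## 3 Main results

### 3.1 Convergence

All our convergence results follow from one inequality, proved in Appendix A.1.

**Proposition 3.1.** *Let $\ell\ge L$, $a=\alpha\ell$ and $\delta\ge0$. Suppose that $\theta:=a+a^2-\delta a$ lies in $[\delta,1]$. Fix $x,u,z\in\mathsf H$, and let $x^+$ be given by (2.1) with $i$ uniform. Set*

$$\bar w=\frac{x-\mathsf Ex^+}{\alpha},\qquad r=\nabla F(x)-(1+a)\bar w,\qquad D(y)=(\theta-\delta)\|y-\hat u\|^2+(1-\theta)\|y-z\|^2.$$

*Then*

$$\Delta(x)-\theta\hat\Delta(u)-(1-\theta)\Delta(z)+\frac{\|r\|^2}{2\ell}\le\frac{D(x)-\mathsf ED(x^+)}{2\alpha}+\delta\langle\bar w,x-\hat u\rangle .$$

For $\delta=0$ the hypothesis is $a+a^2\le1$, that is, $a\le\gamma$. A small positive $\delta$ gives the additional margin in the next theorem.

**Theorem 3.2.** *Let $p\in(0,1]$ and $0<\alpha L\le\gamma+\sqrt p/100$. Set*

$$a=\max\{\alpha L,3/5\},\qquad \nu=1-a-a^2+\frac{a\sqrt p}{20},\qquad K=\operatorname{dist}(x^0)^2+\frac{6\alpha\Delta(x^0)}{\nu p}.$$

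*Then $\nu\ge\sqrt p/200$, and L-SVRP satisfies $\sum_{k\ge0}\mathsf E\Delta(x^k)\le K/\alpha$. In particular, $F(x^k)\to F_*$ almost surely and in expectation, and*

$$\mathsf E\Delta(\bar x^k)\le\frac K{\alpha k},\qquad \bar x^k=\frac1k\sum_{t<k}x^t.$$

*If (A.iii) also holds, then*

$$\frac2L\,\mathsf E\Delta(x^k)\le\mathsf E\operatorname{dist}(x^k)^2\le\Big(1-\frac12\min\{\alpha\mu,\nu p\}\Big)^kK.$$

*Proof.* Let $\ell=a/\alpha$, $\delta=\sqrt p/20$, $\theta=1-\nu$ and $\eta=\theta-\delta$. We have

$$a+a^2-1=(a-\gamma)(a+\gamma+1)\le0.0225\sqrt p,\qquad \delta a\ge0.03\sqrt p,$$

so $\nu\ge\sqrt p/200$. Also $\theta=a(1+a-\delta)\ge0.93$ and $\eta\ge0.88$. Thus Proposition 3.1 applies. Define

$$V_k=\frac\nu{2\alpha}\operatorname{dist}(x^k)^2+\frac\eta{2\alpha}\|x^k-\hat u^k\|^2+\frac{\theta+\nu/2}p\,\hat\Delta(u^k).$$

Condition on the history before iteration $k$, and write $(x,u)=(x^k,u^k)$. Put

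$$g=\nabla F(x),\qquad Q=\|g\|^2+\|r\|^2,\qquad \xi=x-\alpha\bar w-\hat u.$$

With probability $p$, independently of $x^+$, the point $\hat u$ is replaced by $\hat x$. The variance of $x^+$ cancels in the difference

$$\mathsf E\|x^+-\hat x\|^2-\mathsf E\|x^+-\hat u\|^2=\ell^{-2}\|g-a\bar w\|^2-\|\xi\|^2.$$

The last term of $V_k$ changes in expectation by $(\theta+\nu/2)(\hat\Delta(x)-\hat\Delta(u))$. Applying Proposition 3.1 with $z$ the minimizer nearest to $x$, we get

$$\mathsf EV_{k+1}-V_k\le-\frac\nu2\big(\Delta(x)+\hat\Delta(u)\big)+R,$$

where

$$R=-\frac{\theta Q}{2\ell}+\frac{p\eta}{2a\ell}\|g-a\bar w\|^2-\frac{p\eta}{2\alpha}\|\xi\|^2+\delta\langle\bar w,\xi\rangle+\delta\alpha\|\bar w\|^2.$$

We now bound $R$. Since $g-a\bar w=(g+ar)/(1+a)$ and $\bar w=(g-r)/(1+a)$, the Cauchy–Schwarz inequality gives

$$\frac{\|g-a\bar w\|^2}a\le\frac{1+a^2}{a(1+a)^2}Q\le\frac9{10}Q,\qquad \alpha\|\bar w\|^2\le\frac{2a}{(1+a)^2}\frac Q\ell\le\frac Q{2\ell}.$$

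The first bound uses $3/5\le a\le1$. By Young's inequality,

$$\delta\langle\bar w,\xi\rangle\le\frac{p\eta}{4\alpha}\|\xi\|^2+\frac{\alpha}{400\eta}\|\bar w\|^2.$$

Since $\theta/10-\delta-1/(400\eta)\ge1/25$ and $x-\hat u=\xi+\alpha\bar w$, it follows that

$$R\le-\frac1{25}\frac Q{2\ell}-\frac{p\eta}{4\alpha}\|\xi\|^2\le-\frac{p\eta}{25\alpha}\big(\|\alpha\bar w\|^2+\|\xi\|^2\big)\le-\frac p{25}\cdot\frac\eta{2\alpha}\|x-\hat u\|^2.$$

Therefore

$$\mathsf EV_{k+1}\le V_k-\frac\nu2\Delta(x)-\frac\nu2\hat\Delta(u)-\frac p{25}\cdot\frac\eta{2\alpha}\|x-\hat u\|^2.\tag{3.1}$$

At $k=0$, the middle term of $V_0$ equals $\eta\|\nabla F(x^0)\|^2/(2a\ell)\le2\Delta(x^0)$. Hence $V_0\le\nu K/(2\alpha)$. Summing (3.1) bounds the series, and Jensen's inequality gives the ergodic rate.

Under (A.iii), we use $\Delta(x)\ge\frac\mu2\operatorname{dist}(x)^2$, $\theta+\nu/2\le1$ and $\nu/2\le1/25$ in (3.1). This yields $\mathsf EV_{k+1}\le(1-\frac12\min\{\alpha\mu,\nu p\})V_k$. The last assertion follows, since $\Delta\le\frac L2\operatorname{dist}^2$. ∎

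### 3.2 Divergence

Our examples are least-squares problems on $\mathbb R^d$ of the form

$$f_i(x)=\frac\lambda2\|P_ix\|^2,\qquad\frac1n\sum_iP_i=qI,\qquad 0<\lambda\le L,\quad0<q<1,\tag{3.2}$$

where the $P_i$ are orthogonal projections. Then $F(x)=\lambda q\|x\|^2/2$, so (A.i)–(A.iii) hold. For these problems we write

$$a=\alpha\lambda,\quad b=\frac a{1+a},\quad c=aq,\quad\sigma=1-\frac1{(1+a)^2},\quad t_1=1-qb,\quad t_2=1-q\sigma,$$

and

$$\chi(a)=a-\sigma=\frac{a(a^2+a-1)}{(1+a)^2}.$$

Let $v=(x,u)$ and $|v|^2=\|x\|^2+\|u\|^2$, and let $\Gamma(v)$ be the $2\times2$ Gram matrix of $x,u$. An L-SVRP iteration with coin $\varepsilon$ acts on the components of $v$ in the kernel and in the range of $P_i$ through the respective matrices

$$M_{\varepsilon,0}=\begin{pmatrix}1&-aq\\ \varepsilon&1-\varepsilon\end{pmatrix},\qquad M_{\varepsilon,1}=\begin{pmatrix}1-b&b(1-q)\\ \varepsilon&1-\varepsilon\end{pmatrix}.$$

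For L-SVRG, $b$ is replaced by $a$ in $M_{\varepsilon,1}$. With $P_iv=(P_ix,P_iu)$, orthogonality gives

$$\Gamma(v^+)=M_{\varepsilon,0}\big(\Gamma(v)-\Gamma(P_iv)\big)M_{\varepsilon,0}^\top+M_{\varepsilon,1}\Gamma(P_iv)M_{\varepsilon,1}^\top.\tag{3.3}$$

On symmetric $2\times2$ matrices, define the linear maps

$$\mathcal T_\varepsilon G=(1-q)M_{\varepsilon,0}GM_{\varepsilon,0}^\top+qM_{\varepsilon,1}GM_{\varepsilon,1}^\top,\qquad\mathcal T=(1-p)\mathcal T_0+p\mathcal T_1.$$

Since $\mathsf E\Gamma(P_iv)=q\Gamma(v)$, we have $\mathsf E\Gamma(v^k)=\mathcal T^k\Gamma(v^0)$. The next lemma is proved in Appendix A.2.

**Lemma 3.3.**

*(i) We have $\det(I-\mathcal T)=pc\,\mathcal D$, where*

$$\begin{aligned}\mathcal D&=p(2t_1+ct_1-1)(2t_1-ct_2)+2t_1(1-t_2)-ct_2(1+t_1)&&\text{for L-SVRP},\\ \mathcal D&=p(1-c)(2-c)+2c(1-a)+c^2&&\text{for L-SVRG}.\end{aligned}$$

*(ii) If $\mathcal D<0$, then $\mathcal T$ has a real eigenvalue $\varrho>1$. For L-SVRP and $x^0\ne0$, there is then $C>0$ such that $\mathsf E\|x^k\|^2\ge C\varrho^k$ for all $k\ge2$.*

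*(iii) Fix $p$ and $q$. If $\mathcal D>0$ for all parameter values in $(0,a]$, then at $a$ the spectral radius of $\mathcal T$ is less than $1$.*

*(iv) For L-SVRP, there is $\psi=\psi(a,q)$ such that $(\mathcal T_0^jG)_{11}\to\psi G_{22}$ as $j\to\infty$, uniformly for bounded $G$. Moreover, $\psi\to1+2(1+a)\chi(a)/\sigma$ as $q\to0$. In particular, if $a>\gamma$, then $\psi>1$ for small $q$.*

**Theorem 3.4.** *Let $p\le1/250$, $n\ge p^{-1/2}$ and $\alpha L\ge\gamma+6\sqrt p$. There is a problem (3.2) with $d=1$ and $n$ summands on which, for every $x^0\ne0$, L-SVRP satisfies $\mathsf E\Delta(x^k)\to\infty$ at an exponential rate.*

*Proof.* Choose $\lambda$ so that $a=\gamma+6\sqrt p$, which is at most $1$. Let $q=\lceil n\sqrt p\rceil/n\in[\sqrt p,2\sqrt p]$. Take $P_i=1$ for $i\le qn$ and $P_i=0$ otherwise.

We have $0\le2t_1+ct_1-1\le1+c$ and $1+t_1\ge2t_1$. Lemma 3.3(i) therefore gives

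$$\mathcal D\le2t_1\big[p(1+c)+q\sigma-ct_2\big]=2t_1q\Big[\frac pq+ap+a\sigma q-\chi(a)\Big].$$

Since $\sigma\le3/4$, the first three terms in the last bracket sum to less than $2.6\sqrt p$. On the other hand, $\chi(\gamma)=0$ and $\chi'(t)=1-2(1+t)^{-3}>1/2$ for $t\ge\gamma$. Hence $\chi(a)\ge3\sqrt p$, so $\mathcal D<0$, and Lemma 3.3(ii) applies. ∎

Growth of a second moment could be caused by rare trajectories. The next theorem shows that, in higher dimension, almost every trajectory can diverge.

**Theorem 3.5.** *Let $\alpha L>\gamma$. There is $p_0>0$ such that, for every $p\in(0,p_0]$, some problem (3.2) has the following two properties.*

*(i) For every $x^0\ne0$, L-SVRP satisfies*

$$\liminf_{k\to\infty}\frac1k\log\big(\|x^k\|^2+\|x^{k+1}\|^2\big)>0\quad\text{almost surely}.$$

*(ii) L-SVRG with the same $\alpha$ and $p$ converges linearly, in mean square and almost surely.*

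*The dimension and the number of summands may depend on $\alpha L$ and $p$.*

*Proof.* Choose $\lambda$ so that $a=\min\{\alpha L,1\}$. For L-SVRG, $\mathcal D>0$ for all parameter values in $(0,1]$. Lemma 3.3(iii) and the Borel–Cantelli lemma thus give (ii) for any choice of projections.

For (i), fix $q$ such that $1/q$ is an integer and $\psi>1$. The four matrices $M_{\varepsilon,j}$ are invertible, and the first rows of $M_{\varepsilon,0}$ and $M_{\varepsilon,1}$ are linearly independent. Hence there are constants $0<c_0\le1\le C_0$, depending only on $a$ and $q$, such that for all $v$, all $\varepsilon$ and all $G\succeq0$,

$$c_0|v|^2\le|v^+|^2\le C_0|v|^2,\qquad c_0\operatorname{tr}G\le(\mathcal T_\varepsilon G)_{11}\le\operatorname{tr}\mathcal T_\varepsilon G\le C_0\operatorname{tr}G.\tag{3.4}$$

*Step 1: averaging over the indices only.* Let $G_0\succeq0$ have trace $1$. Set $G_{k+1}=\mathcal T_{\varepsilon_k}G_k$ and $X_k=(G_k)_{11}$. Let $\tau_1<\tau_2<\cdots$ be the times $k\ge1$ at which $\varepsilon_k=1$. By (3.4), $X_{k+1}\ge c_0X_k$, and $H=G_{\tau_s+1}$ satisfies

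$$H_{22}=X_{\tau_s}\ge c_0\operatorname{tr}G_{\tau_s-1}\ge c_0C_0^{-2}\operatorname{tr}H.$$

By Lemma 3.3(iv), there is an integer $J$, depending only on $a$ and $q$, such that $(\mathcal T_0^jH)_{11}\ge\sqrt\psi\,H_{22}$ for all $j\ge J$ and all such $H$. Consequently,

$$\log\frac{X_{\tau_{s+1}}}{X_{\tau_s}}\ge\zeta_s:=\begin{cases}\frac12\log\psi&\text{if }\tau_{s+1}-\tau_s>J,\\ J\log c_0&\text{otherwise.}\end{cases}$$

The $\zeta_s$ are independent, identically distributed and bounded. The second case has probability at most $Jp$. We can therefore choose $p_0$ so that $\mathsf E\zeta_1>0$ for all $p\le p_0$. Fix such a $p$.

For $\tau_s\le N<\tau_{s+1}$, we have

$$\log\operatorname{tr}G_N\ge R_N:=(\tau_1+N-\tau_s)\log c_0+\zeta_1+\dots+\zeta_{s-1}.$$

For $N<\tau_1$, the same bound holds with $R_N=N\log c_0$. The variable $R_N$ does not depend on $G_0$. The ratio $R_N/N$ is bounded below, and it tends almost surely to $p\,\mathsf E\zeta_1>0$ by the strong law of large numbers. By Fatou's lemma, we can fix $N$ such that

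$$\mathsf E\log\operatorname{tr}G_N\ge2\quad\text{for every }G_0\succeq0\text{ of trace }1.\tag{3.5}$$

*Step 2: choosing the projections.* Let $d$ be a multiple of $1/q$. Consider a partition of $\{1,\dots,d\}$ into blocks of size $1/q$, together with a vector $s\in\{\pm1\}^d$. Set $P_{jl}=qs_js_l$ if $j$ and $l$ lie in the same block, and $P_{jl}=0$ otherwise. This defines an orthogonal projection. Let $P_1,\dots,P_n$ correspond to all pairs of a partition and a sign vector. Their average is $qI$.

Two distinct coordinates share a block with probability $(1/q-1)/(d-1)$. Averaging first over the signs, we obtain for every $y\in\mathbb R^d$

$$\mathsf E\big(\langle y,P_iy\rangle-q\|y\|^2\big)^2=4q^2\,\frac{1/q-1}{d-1}\sum_{j<l}y_j^2y_l^2\le\frac{\|y\|^4}d.$$

By polarization, $\mathsf E\|\Gamma(P_iv)-q\Gamma(v)\|\le Cd^{-1/2}|v|^2$ for an absolute constant $C$.

Start the iteration from any pair $v^0$ with $|v^0|=1$. Run Step 1 from $G_0=\Gamma(v^0)$ with the same coins. By (3.3), (3.4) and induction,

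$$\mathsf E\|\Gamma(v^N)-G_N\|\le C_Nd^{-1/2},$$

where $C_N$ is independent of $d$ and $v^0$. Both matrices have trace at least $c_0^N$, and the logarithm is Lipschitz on $[c_0^N,\infty)$. For large enough $d$, (3.5) therefore gives $\mathsf E\log|v^N|^2\ge1$ for every unit $v^0$.

*Step 3: iteration.* By homogeneity and the Markov property, the increments $\log|v^{(s+1)N}|^2-\log|v^{sN}|^2$ have conditional mean at least $1$. They are bounded by (3.4). The strong law for bounded martingale differences, with (3.4) for the intermediate times, gives

$$\liminf_k\frac1k\log|v^k|^2\ge\frac1N\quad\text{almost surely}.$$

Finally, $(x^{k+1},x^k)$ is the image of $v^k$ under an iteration with $\varepsilon=1$. Its squared norm is thus at least $c_0|v^k|^2$, which proves (i). ∎

Theorems 3.2, 3.4 and 3.5 together give the threshold.

**Corollary 3.6.** *Consider problems satisfying (A.i) and (A.ii).*

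*(i) L-SVRP satisfies $F(x^k)\to F_*$ on all such problems, for all $x^0$ and all $p\in(0,1]$, if and only if $\alpha L\le\gamma$. This holds both for almost sure convergence and for convergence in expectation.*

*(ii) Fix $p\le1/250$ and $n\ge p^{-1/2}$. Let $\gamma(p,n)$ be the supremum of those $t$ for which $\alpha L\le t$ guarantees $\mathsf EF(x^k)\to F_*$ on all such problems with $n$ summands. Then*

$$\gamma+\frac{\sqrt p}{100}\le\gamma(p,n)\le\gamma+6\sqrt p.$$

*In particular, $\gamma(1/n,n)=\gamma+\Theta(n^{-1/2})$.*

**Remark 3.7.**

(i) Averaging the output does not enlarge the range. Since $x^k=(k+1)\bar x^{k+1}-k\bar x^k$, the sequence $\mathsf E\Delta(\bar x^k)$ is unbounded in Theorem 3.4.

(ii) The instability is aggravated by a bias of the implicit step. On the range of $P_i$, the restoring force is damped by the factor $1/(1+a)$. On the kernel, the correction $-\alpha\nabla F(u)$ acts in full. With the snapshot frozen, the mean proximal iterate tends to $-a(1-q)u$ (see Appendix A.2), so it overshoots the minimizer. For $a\le1$, the mean explicit iterate tends to the minimizer itself.

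## 4 The other proximal algorithms

### 4.1 Stochastic variance-reduced proximal point algorithm

Proposition 3.1 also enlarges the step-size range of SVRP and allows any loop length $m\ge2$. The proof of the next theorem is in Appendix A.3.

**Theorem 4.1.** *Let $m\ge2$ and $0<\alpha L\le\gamma$. Set $a=\max\{\alpha L,1/m\}$, $\ell=a/\alpha$, $\theta=a+a^2$ and $\nu=1-\theta$. For SVRP with either snapshot rule, $\mathsf E\Delta(\tilde x^s)$ is nonincreasing, and the following hold.*

*(i) Under (A.iii), $\mathsf E\Delta(\tilde x^s)\le\varrho^s\Delta(\tilde x^0)$, where*

$$\varrho=1-\frac{\nu\alpha\mu m}{4+\alpha\mu m}-\frac{\theta\mu}\ell\Big(1-\frac1{am}\Big)<1.$$

*(ii) If $\alpha L<\gamma$, then, without (A.iii),*

$$\mathsf E\Delta(\tilde x^s)\le\frac1{s+1}\Big(\frac{\operatorname{dist}(\tilde x^0)^2}{\alpha(m-1)}+\frac{32\Delta(\tilde x^0)}{\nu^3}\Big).$$

**Proposition 4.2.** *Suppose that $\alpha L>\gamma$ and the random rule is used, or that $\alpha L>1$ and the averaging rule is used. There is a problem (3.2) with $d=1$ on which $\mathsf E\Delta(\tilde x^s)\to\infty$ for every $\tilde x^0\neq0$ and all sufficiently large $m$.*

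*Proof.* Take $\lambda=L$ and a small rational $q$. For the random rule, $\mathsf E(\tilde x^{s+1})^2=\psi_m\mathsf E(\tilde x^s)^2$, where

$$\psi_m=\frac1m\sum_{j<m}(\mathcal T_0^j\mathbf 1\mathbf 1^\top)_{11}\longrightarrow\psi>1$$

by Lemma 3.3(iv). For the averaging rule, Remark 3.7(ii) gives $\mathsf E\tilde x^{s+1}=\omega_m\mathsf E\tilde x^s$ with $\omega_m\to-a(1-q)<-1$. Jensen's inequality concludes the proof. ∎

Thus $\gamma$ is the exact threshold for the random rule, uniformly over $m\ge2$.

### 4.2 SAPA

Unlike Point-SAGA, SAPA also has a finite threshold.

**Proposition 4.3.** *Let $\alpha L\ge0.802$, $f_1(x)=Lx^2/2$ and $f_2=\dots=f_n=0$ on $\mathbb R$. For all sufficiently large $n$ and every $x^0\ne0$, SAPA satisfies $\mathsf E\Delta(x^k)\to\infty$.*

*Proof.* Here $a=\alpha L$ and $q=1/n$. At each iteration, the pair $(x^k,\phi_1^k)$ is multiplied by $M_{0,0}$ with probability $1-q$ and by $M_{1,1}$ with probability $q$. In the coordinates $(G_{11},G_{12},G_{22})$, its second-moment map is $\mathcal S=I+qA+O(q^2)$, where

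$$A=\begin{pmatrix}-\sigma&-2a\sigma&b^2\\1-b&b-1&-a\\1&0&-1\end{pmatrix},\qquad\det A=\frac{2a(a^3+2a^2-a-1)}{(1+a)^2}.$$

The cubic factor is positive for $a\ge0.802$. Hence $\det(I-\mathcal S)=-q^3\det A+O(q^4)<0$ for large $n$. The proof of Lemma 3.3(ii) now applies unchanged to $\mathcal S$. ∎

## 5 Comparing L-SVRP to L-SVRG

On the problems (3.2), the same determinants show when the proximal step helps. Call a method *stable* if the spectral radius of its map $\mathcal T$ is less than $1$, and *unstable* if it is greater than $1$.

**Proposition 5.1.** *Fix $a,\omega>0$ and let $p=\omega q$. For all sufficiently small $q$:*

- *L-SVRP is stable if $\chi(a)<\omega$ and unstable if $\chi(a)>\omega$.*
- *L-SVRG is stable if $a^2-a<\omega$ and unstable if $a^2-a>\omega$.*

*The limiting stability interval of L-SVRP is shorter than that of L-SVRG if $\omega<2-\sqrt2$, and longer if $\omega>2-\sqrt2$.*

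*Proof.* By Lemma 3.3(i), uniformly for bounded $a$, the two values of $\mathcal D$ are

$$2q\big(\omega-\chi(a)\big)+O(q^2)\qquad\text{and}\qquad2q\big(\omega-a^2+a\big)+O(q^2).$$

The functions $\chi(a)$ and $a^2-a$ are convex and vanish at $0$. Lemma 3.3(ii) and (iii) therefore give both criteria.

The difference of these functions is $(1+a)^{-2}-(1-a)^2$. It is positive for $0<a<\sqrt2$ and negative for $a>\sqrt2$. At $a=\sqrt2$, both functions equal $2-\sqrt2$. This proves the last statement. ∎

For least squares with unit rows and isotropic covariance, the $P_i$ have rank one, $q=1/d$ and $\omega=pd$. At a fixed refresh rate, increasing the dimension therefore shifts the advantage from the gradient method to the proximal method. The experiments in [21, Section 5.3] show a reversal in the same direction. The agreement is only qualitative, since those experiments use two loops and non-isotropic data.

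## 6 Conclusion and future work

The constant $1/4$ in the L-SVRP guarantees of [21] can be replaced by $(\sqrt5-1)/2$, and by nothing larger uniformly in $p$. Beyond this value, replacing the gradient step by a proximal step can turn linear convergence into almost sure divergence.

Three constants remain undetermined. The first is the coefficient of $\sqrt p$ in Corollary 3.6. The second is the threshold of SVRP with the averaging rule, which lies in $[\gamma,1]$. The third is the threshold of SAPA, which lies in $[1/4,0.802]$ by [21] and Proposition 4.3.

## Appendix A: Additional proofs

### A.1 Proof of Proposition 3.1

Write $g_i=\nabla f_i(x)$, $g_i^+=\nabla f_i(x^+)$, $h=\nabla F(u)$ and $w=(x-x^+)/\alpha$. The optimality condition for (2.1) is $w=g_i^+-\nabla f_i(u)+h$. Hence

$$\mathsf Eg_i^+=\mathsf Ew=\bar w,\qquad\mathsf E(g_i-g_i^+-aw)=r.$$

Apply (2.2) with base point $x$ and target $x^+$, and complete the square using $x-x^+=aw/\ell$. This gives

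$$f_i(x)\le f_i(x^+)+\langle g_i^+,x-x^+\rangle+\frac{a^2\|w\|^2-\|g_i-g_i^+-aw\|^2}{2\ell}.$$

By (2.2) with base point $x^+$, and by convexity,

$$\begin{aligned}f_i(x^+)&\le f_i(u)+\langle g_i^+,x^+-u\rangle-\frac{\|w-h\|^2}{2\ell},\\ f_i(x^+)&\le f_i(z)+\langle g_i^+,x^+-z\rangle.\end{aligned}$$

Add these three inequalities with weights $1$, $\theta$ and $1-\theta$. The point $x^+$ disappears from the function values and from the second arguments of the inner products. Now take expectations, expand $\|w-h\|^2$, and apply Jensen's inequality to $\|g_i-g_i^+-aw\|^2$. We obtain

$$\begin{aligned}&\Delta(x)-\theta\hat\Delta(u)-(1-\theta)\Delta(z)+\frac{\|r\|^2}{2\ell}\\&\qquad\le\theta\langle\bar w,x-\hat u\rangle+(1-\theta)\langle\bar w,x-z\rangle+\frac{a^2-\theta}{2\ell}\mathsf E\|w\|^2.\end{aligned}$$

For every fixed $y$,

$$\langle\bar w,x-y\rangle=\frac{\|x-y\|^2-\mathsf E\|x^+-y\|^2}{2\alpha}+\frac a{2\ell}\mathsf E\|w\|^2.$$

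Use this identity with weight $\theta-\delta$ at $y=\hat u$ and with weight $1-\theta$ at $y=z$. The coefficient of $\mathsf E\|w\|^2/(2\ell)$ becomes $(1-\delta)a+a^2-\theta=0$, which proves the claim. ∎

### A.2 Proof of Lemma 3.3

(i) Put $y=x-u$ and $y'=x^+-u$. We use the coordinates $Y=\|y\|^2$, $Z=\langle y,u\rangle$ and $U=\|u\|^2$ on Gram matrices. For L-SVRP, $y'=(I-bP_i)(y-cu)$. For L-SVRG, $y'=(I-aP_i)y-cu$. In both cases,

$$\begin{aligned}\mathsf E\|y'\|^2&=t_2Y-2cs_2Z+c^2s_3U,\\ \mathsf E\langle y',u\rangle&=t_1Z-cs_1U,\\ \mathsf E\langle y',y\rangle&=t_1Y-cs_1Z.\end{aligned}$$

For L-SVRP, $(s_1,s_2,s_3)=(t_1,t_2,t_2)$. For L-SVRG we take instead $t_1=1-c$, $t_2=1-c(2-a)$ and $(s_1,s_2,s_3)=(1,t_1,1)$.

The next value of $(y,u)$ is $(y',u)$ if $\varepsilon=0$, and $(y'-y,u+y)$ if $\varepsilon=1$. Therefore

$$I-\mathcal T=\begin{pmatrix}1-t_2+p(2t_1-1)&2c(s_2-ps_1)&-c^2s_3\\p(1-t_1)&1-t_1+p(1+cs_1)&cs_1\\-p&-2p&0\end{pmatrix}.$$

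Subtract twice the first column from the second, and expand along the last row. With $\Pi=2t_1+cs_1-1$, the determinant is

$$pc\big[2s_1(1-t_2+p\Pi-cs_2)-cs_3(1-t_1+p\Pi)\big].$$

Substitution gives both formulas.

(ii) The polynomial $\det(tI-\mathcal T)$ is negative at $t=1$ and tends to $+\infty$. Hence $\mathcal TH=\varrho H$ for some $\varrho>1$ and some symmetric $H\ne0$.

For L-SVRP, $\Gamma(v^0)$ is a positive multiple of $\mathbf 1\mathbf 1^\top$. The vectors $M_{\varepsilon,0}\mathbf 1=(1-aq,1)^\top$ and $M_{\varepsilon,1}\mathbf 1=(1-bq,1)^\top$ are linearly independent. Thus $\mathcal T\Gamma(v^0)$ is positive definite, and it dominates $\pm\kappa H$ for some $\kappa>0$. Since $\mathcal T$ preserves the semidefinite order,

$$\mathsf E\Gamma(v^{k+1})\succeq\pm\kappa\varrho^kH.$$

So $\mathsf E|v^k|^2$ is at least a constant multiple of $\varrho^k$ for $k\ge1$. The first rows of $M_{\varepsilon,0}$ and $M_{\varepsilon,1}$ are linearly independent, their determinant being $b$. Hence $\mathsf E\|x^{k+1}\|^2$ is at least a constant multiple of $\mathsf E|v^k|^2$.

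(iii) At $a=0$, the eigenvalues of $\mathcal T$ are $1$, $1-p$ and $1-p$. For small $a>0$, two eigenvalues remain inside the unit disc, and the third is real and close to $1$. The positivity of $\det(I-\mathcal T)$ forces the third to be less than $1$.

We use the following form of the Perron–Frobenius theorem [3, Chapter 1]. If a linear map on a finite-dimensional space preserves a closed, convex, pointed cone with nonempty interior, then its spectral radius is an eigenvalue. Applied to the semidefinite cone, this shows that the spectral radius of $\mathcal T$ cannot equal $1$ while $\mathcal D>0$. The claim follows by continuity in $a$.

(iv) The map $\mathcal T_0$ acts by

$$(Y,Z,U)\mapsto\big(t_2(Y-2cZ+c^2U),\ t_1(Z-cU),\ U\big).$$

It is triangular, with $0<t_1,t_2<1$. Its powers thus converge to the map $(Y,Z,U)\mapsto(m_2U,m_1U,U)$, where

$$m_1=-(1+a)t_1,\qquad m_2=\frac{at_2}\sigma(c-2m_1).$$

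Since $\|x\|^2=Y+2Z+U$, we have $\psi=1+2m_1+m_2$. Letting $q\to0$ gives the stated limit.

With $u$ frozen, we also have $\mathsf Ey'=t_1(y-cu)$. The mean iterate therefore tends to $(1+m_1)u=-a(1-q)u$, as stated in Remark 3.7. ∎

### A.3 Proof of Theorem 4.1

Condition on $u=\tilde x^s$, and write $u^+=\tilde x^{s+1}$. Set

$$B=\frac{\theta\|\nabla F(u)\|^2}{2a\ell},\qquad T_j=\sum_{k<j}\big(F(u)-\mathsf EF(x^k)\big),$$

$$e=\sup_z\Big\{F(u)-F(z)-\frac{\|u-z\|^2}{2\alpha m}\Big\}\ge0.$$

Sum Proposition 3.1, with $\delta=0$, over $k<j$. Since $x^0=u$, we obtain for $0\le j\le m$ and every $z$

$$j\nu\big(F(u)-F(z)\big)+\frac\nu{2\alpha}\big(\mathsf E\|x^j-z\|^2-\|u-z\|^2\big)+(ja-1)B\le T_j.\tag{A.1}$$

Under either rule, $\mathsf E\varphi(u^+)\le\frac1m\sum_{k<m}\mathsf E\varphi(x^k)$ for every convex $\varphi$. Taking $j=m$ in (A.1) therefore gives

$$\nu e+(a-1/m)B\le\Delta(u)-\mathsf E\Delta(u^+).\tag{A.2}$$

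The left side is nonnegative, which proves monotonicity. Taking $z=u+t(y-u)$ in the definition of $e$, we also have

$$t\big(F(u)-F(y)\big)-\frac{t^2\|u-y\|^2}{2\alpha m}\le e\qquad(y\in\mathsf H,\ 0<t\le1).\tag{A.3}$$

(i) Put $\kappa=\alpha\mu m$. In (A.3), let $y$ be the minimizer nearest to $u$ and let $t=\kappa/(2+\kappa)$. Then

$$e\ge\frac{\kappa(1+\kappa)}{(2+\kappa)^2}\Delta(u)\ge\frac\kappa{4+\kappa}\Delta(u).$$

Moreover, (A.iii) gives $B\ge\theta\mu\Delta(u)/(a\ell)$. Inserting both bounds in (A.2) yields the factor $\varrho$. It is less than $1$ if $\nu>0$. If $\nu=0$, then $am\ge2\gamma>1$, and again $\varrho<1$.

(ii) Here $\nu>0$. The choice $z=u-\nabla F(u)/(2\ell)$ and the bound $am\ge1$ give $e\ge\|\nabla F(u)\|^2/(4\ell)$. Hence $B\le2me$.

Let $T=\max_{0\le j\le m}T_j\ge0$. Taking $z=u$ in (A.1) gives

$$\frac\nu{2\alpha}\mathsf E\|x^j-u\|^2\le T+B.$$

By (A.3) with $y=x^k$ and $t=\nu/2$,

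$$F(u)-\mathsf EF(x^k)\le\frac{2e}\nu+\frac{T+B}{2m}.$$

Summing over $k<j$ and maximizing over $j$ yields $T\le4me/\nu+B$. Thus $T+B\le8me/\nu$.

Now let $z$ in (A.1) be the minimizer nearest to $u$, and average over $j<m$. Using (A.2) to bound $e$, we get

$$\mathsf E\operatorname{dist}(u^+)^2\le\operatorname{dist}(u)^2-\alpha(m-1)\Delta(u)+\frac{16\alpha m}{\nu^3}\big(\Delta(u)-\mathsf E\Delta(u^+)\big).$$

Sum this inequality over stages $0,\dots,s$. The claim follows from monotonicity and $m/(m-1)\le2$. ∎

## References

[1] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. *J. Mach. Learn. Res.* 18, 2018.

[2] H. Asi and J. C. Duchi. Stochastic (approximate) proximal point methods: convergence, optimality, and adaptivity. *SIAM J. Optim.* 29, 2019.

[3] A. Berman and R. J. Plemmons. *Nonnegative Matrices in the Mathematical Sciences*. SIAM, 1994.

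[4] L. Condat and P. Richtárik. A simple linear convergence analysis of the Point-SAGA algorithm. Preprint, 2024.

[5] A. Defazio. A simple practical accelerated method for finite sums. *NeurIPS*, 2016.

[6] A. Defazio, F. Bach and S. Lacoste-Julien. SAGA: a fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.

[7] Y. Drori and M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. *Math. Program.* 145, 2014.

[8] E. Gasanov and P. Richtárik. Speeding up stochastic proximal optimization in the high Hessian dissimilarity setting. arXiv:2412.13619.

[9] T. Hofmann, A. Lucchi, S. Lacoste-Julien and B. McWilliams. Variance reduced stochastic gradient descent with neighbors. *NeurIPS*, 2015.

[10] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.

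[11] H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML PKDD*, 2016.

[12] A. Khaled and C. Jin. Faster federated optimization under second-order similarity. arXiv:2209.02257.

[13] D. Kovalev, S. Horváth and P. Richtárik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. arXiv:1901.08689.

[14] A. Milzarek, F. Schaipp and M. Ulbrich. A semismooth Newton stochastic proximal point algorithm with variance reduction. *SIAM J. Optim.* 34, 2024.

[15] M. Morin and P. Giselsson. Sampling and update frequencies in proximal variance-reduced stochastic gradient methods. arXiv:2002.05545.

[16] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[17] E. K. Ryu and S. Boyd. Stochastic proximal iteration: a non-asymptotic improvement upon stochastic gradient descent. Manuscript, 2014.

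[18] P. Richtárik, A. Sadiev and Y. Demidovich. A unified theory of stochastic proximal point methods without smoothness. arXiv:2405.15941.

[19] F. Schaipp, R. M. Gower and A. Taylor. Step-size stability in stochastic optimization: a theoretical perspective. arXiv:2602.09842.

[20] O. Sebbouh, N. Gazagnadou, S. Jelassi, F. Bach and R. M. Gower. Towards closing the gap between the theory and practice of SVRG. *NeurIPS*, 2019.

[21] C. Traoré, V. Apidopoulos, S. Salzo and S. Villa. Variance reduction techniques for stochastic proximal point algorithms. arXiv:2308.09310.

[22] C. Traoré and P. Ochs. Bregman stochastic proximal point algorithm with variance reduction. arXiv:2510.16655.
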